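# How Many Nodes of a Logical Neural Network Must Be Probabilistic?

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks of RAM nodes recognise only regular languages. Ludermir (1992) showed that networks of probabilistic logic nodes (PLNs), used with a threshold, have the power of probabilistic automata. We ask how many PLNs this takes when RAM nodes are free and one symbol is read per step.

We attach a *rate* $R$ to every language and a *worth* $W$, an arithmetic height, to every finite collection of PLNs. The condition $R<W$ is always sufficient for recognition. For one-letter languages and algebraic memory contents it is also necessary. The condition $R\le W$ is necessary for rational contents and thresholds over any alphabet, and for arbitrary real contents on an explicit family of one-letter languages.

It follows that every additional $q$-bit PLN ($q\ge2$) adds new languages, and that no fixed collection of PLNs suffices for all four-state rational probabilistic automata. A node firing with probability $1/m$ is worth $m$, while a node firing with a single transcendental probability is worth only $2$.

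**Key words:** logical neural network, probabilistic automaton, weighted regular language, lower bound, Weil height.

## 1. Introduction

Ludermir (1992) transforms a weighted regular grammar into a network, using probabilistic nodes to carry the weights of the productions. Without probabilistic nodes a network is a finite automaton. It is natural to try to improve her construction by using only a few of them and leaving the remaining work to RAM nodes. This paper determines how far that improvement can go.

An example shows the kind of answer obtained. For an even integer $a\ge2$, take a counter modulo 4 which starts at 0 and advances with probability $1/(a+1)$ at each input symbol. Let $L_a$ be the set of patterns $1^n$ after which the counter shows 0 or 1 with probability greater than $1/2$.

One PLN storing $1/(a+1)$ is enough for $L_a$. Ludermir's $q$-bit nodes, however, store multiples of $1/(2^q-1)$. We prove that for $q\ge2$ the least number of these nodes with which $L_a$ can be recognised is exactly
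$$\left\lceil \frac{\log(a+1)}{\log(2^q-1)}\right\rceil ,$$
allowing any number of RAM nodes and any real threshold.

In general, a *type* $S$ lists the probabilities which each PLN may store. We define its worth $W(S)$ in section 2 and the rate $R(L)$ of a language in section 3. The results are as follows.

* (Theorem 1) If $R(L)<W(S)$, then a network of type $S$ recognises $L$. This holds for every alphabet and all real contents.
* (Theorem 2) The rate of a *rotation language* is an explicit Weil height. These are one-letter languages defined by signs of certain trigonometric polynomials, and they include $L_a$.
* (Theorem 3) Suppose that a network of type $S$ recognises $L$. If $L$ is a one-letter language and the contents are algebraic, then $R(L)<W(S)$. If the contents and threshold are rational, or if $L$ is a rotation language, then $R(L)\le W(S)$.

## 2. Networks with Few PLNs

**Definition 1** - A *network* consists of finitely many delay nodes, whose contents form its state, and an acyclic circuit which computes the next state from the present state and input symbol. Each node of the circuit uses its input bits to address a stored probability, and outputs 1 with that probability, using fresh independent randomness. A RAM node stores only 0 and 1.

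The network has an initial state, a set of final states and a real threshold $\lambda$. It reads one symbol per step. It recognises a pattern if the probability of being in a final state after the last symbol exceeds $\lambda$.

This is the interpretation of a network as a probabilistic automaton used in the proof of Theorem 2 of Ludermir (1992).

**Definition 2** - A *type* is a list $S=(S_1,\dots,S_k)$, $k\ge1$, of nonempty finite subsets of $(0,1)$. A network has type $S$ if its circuit consists of any number of RAM nodes and $k$ PLNs, the $i$th of which stores only members of $S_i\cup\{0,1\}$. We write $S_i=\{p_{i1},p_{i2},\dots\}$ and $\mathbf p=(p_{ij})$. The type is *rational* or *algebraic* if all the $p_{ij}$ are.

Some notation from number theory is needed (Bombieri and Gubler, 2006). For a place $v$ of a number field $F$, let $|\cdot|_v$ extend the usual archimedean or $p$-adic absolute value of $\mathbb Q$, and let $n_v=[F_v:\mathbb Q_v]/[F:\mathbb Q]$. The $n_v$ of the archimedean places sum to 1. The product formula says that $\prod_v|y|_v^{n_v}=1$ for $y\ne0$.

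The *Weil height* of a tuple $\gamma$ of nonzero algebraic numbers is
$$H(\gamma)=\prod_v\Big(\max_j|\gamma_j|_v\Big)^{n_v}.$$
It is at least 1, and it is unchanged by enlarging $F$, by conjugation and by scaling the tuple. We therefore also use it for complex tuples whose ratios are algebraic.

Put $N_v(y)=|y|_v+|1-y|_v$ at archimedean places and $N_v(y)=\max(|y|_v,|1-y|_v)$ at finite places. In both cases $N_v(y)\ge1$. For an array $\mathbf x=(x_{ij})$ of algebraic numbers put
$$N_v(\mathbf x)=\prod_{i=1}^k\max_jN_v(x_{ij}),\qquad W(\mathbf x)=\prod_vN_v(\mathbf x)^{n_v}.$$

**Definition 3** - A *specialisation* of $\mathbf p$ is an algebraic array $\mathbf x$ satisfying every polynomial equation over $\mathbb Q$ that $\mathbf p$ satisfies. The *worth* of $S$ is
$$W(S)=\sup_g\ \inf\{W(\mathbf x):\mathbf x\text{ a specialisation},\ g(\mathbf x)\ne0\},$$
where $g$ ranges over the rational polynomials with $g(\mathbf p)\ne0$.

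This is an essential minimum in the sense of Zhang (1995). For an algebraic type the specialisations are the conjugates of $\mathbf p$, so $W(S)=W(\mathbf p)$.

**Proposition 1.**

a) Every type has $2^k\le W(S)<\infty$.

b) A rational type has $W(S)=m_1\cdots m_k$, where $m_i$ is the least common denominator of $S_i$.

c) If the distinct numbers among the $p_{ij}$ are algebraically independent, then $W(S)\le(2\sqrt2)^k$. If, in addition, every $S_i$ has one element, then $W(S)=2^k$.

**Proof**

a) We have $N_v(y)\ge|y(1-y)|_v^{1/2}$, with an extra factor 2 at archimedean places. Taking $g=\prod_ix_{i1}(1-x_{i1})$, the product formula gives the lower bound.

By Noether normalisation, $\mathbb Q[\mathbf p]$ is integral over a polynomial ring $\mathbb Q[t_1,\dots,t_d]$. Every assignment of roots of unity to the $t_j$ extends to a specialisation, and the integral equations bound $W(\mathbf x)$ uniformly on these specialisations. A nonzero $g(\mathbf p)$ divides a nonzero polynomial in the $t_j$, so $g$ is nonzero at one of them. Hence $W(S)<\infty$.

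b) At the archimedean place $N_v(\mathbf p)=1$. At a finite place $\max_jN_v(p_{ij})=|m_i|_v^{-1}$.

c) Replace each distinct number by $(1+\omega)/2$, with its own root of unity $\omega$. A polynomial that is nonzero at $\mathbf p$ is nonzero at some such specialisation. Each value has $N_v\le\sqrt2$ at archimedean places and $N_v\le|2|_v^{-1}$ at finite places, which gives the first bound. For the second use $1/(1+\omega)$, $\omega\ne-1$. Then $N_v=2/|1+\omega|_v$ at archimedean places and $N_v=1/|1+\omega|_v$ at finite places, so each node contributes exactly 2. ∎

## 3. Automata Theory

For a matrix $M$, let $\|M\|$ be the largest sum of absolute values in a row.

**Definition 4** - A *representation* of $L\subseteq\Sigma^*$ with block length $K$ consists of an integer row vector $\alpha$, integer square matrices $M_u$ for $|u|=K$, and integer column vectors $\beta_{u'}$ for $|u'|<K$. For all but finitely many patterns $w=u_1\cdots u_mu'$, divided into blocks in this way, it must satisfy
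$$w\in L\iff \alpha M_{u_1}\cdots M_{u_m}\beta_{u'}>0 .$$
Its rate is $\max(1,\max_u\|M_u\|)^{1/K}$. The *rate* $R(L)$ is the infimum of these numbers, or $\infty$ if $L$ has no representation.

A representation is thus a weighted regular grammar with signed integer weights and cut-point 0, which produces $K$ symbols at a time. Merging blocks replaces $K$ by any multiple without increasing the rate or the dimension.

Every weighted regular grammar with rational weights and a rational cut-point defines a language of finite rate: write the weight of a pattern as a matrix product, subtract the cut-point and clear denominators.

Two languages discussed by Ludermir have rate 1. For $\{1^m01^n:m<n\}$, a finite control and a counter give integer matrices whose products grow linearly.

The second is symmetry of binary patterns. Put $\theta=2^{1/j}$. A pattern $w_1\cdots w_n$ is symmetric exactly when $\sum_iw_i\theta^{i-1}-\sum_iw_i\theta^{n-i}=0$, since a nonempty signed sum of distinct powers of 2 cannot vanish. The coordinates of this difference in $\mathbb Z[\theta]$ are computed by integer matrices whose products grow as $O(\theta^n)$. One minus the sum of their squares gives $R\le\theta^2$, and $j$ is arbitrary.

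Let $\mathbb T$ be the unit circle. For a Laurent polynomial $P$ which is real on $\mathbb T^d$, let $Z(P)$ be the set of points of $\mathbb T^d$ in every neighbourhood of which $P$ takes both signs. Call $P$ *reduced* if it is nonconstant and divides every Laurent polynomial vanishing on $Z(P)$. A reduced polynomial takes both signs. A nonconstant real trigonometric polynomial in one variable is reduced if all its zeros in $\mathbb C\setminus\{0\}$ are simple and lie on $\mathbb T$.

**Definition 5** - Let $\zeta=(\zeta_1,\dots,\zeta_d)\in\mathbb T^d$ have algebraic, multiplicatively independent coordinates, and let $P$ be reduced with algebraic coefficients. Then
$$L(P,\zeta)=\{1^n:P(\zeta_1^n,\dots,\zeta_d^n)>0\}$$
is a *rotation language*.

For any nonzero Laurent polynomial $Q$, let $H(Q,\zeta)$ be the height of the tuple of numbers $\zeta^c=\prod_i\zeta_i^{c_i}$, where $c$ runs over the exponent vectors occurring in $Q$. At each place, $c\mapsto\log|\zeta^c|_v$ is linear. The maximum of a linear function on the exponents is additive under multiplication of polynomials. Hence
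$$H(PQ,\zeta)=H(P,\zeta)H(Q,\zeta)\ge H(P,\zeta).\tag{1}$$

As an example, let $X_n$ be the value of the counter of section 1 after $n$ steps. The expectation of $\mathrm i^{X_n}$ is $((a+\mathrm i)/(a+1))^n$, so
$$L_a=\{1^n:\operatorname{Re}\,((1-\mathrm i)(a+\mathrm i)^n)>0\}.$$
This is $L(P,\zeta)$ for $P(z)=(1-\mathrm i)z+(1+\mathrm i)z^{-1}$ and $\zeta=(a+\mathrm i)/\sqrt{a^2+1}$. Since $a$ is even, $a+\mathrm i$ and $a-\mathrm i$ are coprime Gaussian integers, and so
$$H(P,\zeta)=H(a+\mathrm i,\,a-\mathrm i)=\sqrt{a^2+1}.\tag{2}$$
In particular $\zeta$ is not a root of unity, and $L_a$ is a rotation language.

The earlier work closest to our question is the following. Davis (1961) represented Markov chains as deterministic automata driven by a random source. Rabin (1963) showed that cut-points give nonregular languages. Turakainen (1969) showed that signed weights can be scaled down and turned into probabilities, and Theorem 1 is a version of his result for a prescribed source. The equivalence with RAM-based networks was taken further by de Souto, Ludermir and de Oliveira (2005).

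The probabilities $0,\frac12,1$ already make emptiness undecidable (Rote, 2024), and coins can be exchanged in reductions which pad the input (Fijalkow et al., 2014). Neither fact says which languages a given coin can recognise. Mossel and Peres (2005) simulate one coin by another with finite automata, but allow an unbounded number of tosses. Shur and Yakaryılmaz (2014) use rotations to obtain uncountably many one-letter stochastic languages with few states. We know of no earlier determination of the number of tosses per symbol needed for a cut-point language when the number of states is unrestricted.

Four known results will be used. A *power sum* is a sequence $f(n)=\sum_ja_j(n)\gamma_j^n$ with nonzero polynomials $a_j$ and distinct nonzero *roots* $\gamma_j$. It is *nondegenerate* if no ratio of two different roots is a root of unity.

**Fact 1** (Kronecker). If $\omega\in\mathbb T^D$ has multiplicatively independent coordinates, every tail of the sequence $\omega^m$ is dense in $\mathbb T^D$.

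**Fact 2** (Minkowski). Let $V$ be a finite set of places of a number field $F$, including the archimedean ones. There is a constant $C$ with the following property. If positive numbers $c_v$ satisfy $\prod_{v\in V}c_v^{n_v}\ge C$, then some nonzero $\theta\in F$ has $|\theta|_v\le c_v$ on $V$ and $|\theta|_v\le1$ elsewhere.

**Fact 3** (Evertse; van der Poorten and Schlickewei). Let $f$ be a nonzero nondegenerate power sum with algebraic roots and coefficients, and let $0<r<\max_j|\gamma_j|$. Then $|f(n)|\ge r^n$ for all large $n$. This is Theorem 6 of Fuchs and Heintze (2020), applied after multiplying the roots by a suitable integer.

**Fact 4** (Ballaÿ, 2021, Theorem 1.2). Let $X$ be a normal, geometrically integral projective variety of positive dimension over a number field. Let $\mathcal L$ be a big line bundle with a continuous semipositive adelic metric. Let $t$ be less than the essential minimum of the associated logarithmic height, that is, the supremum over proper closed subsets of the infimum of the height outside the subset. Then for all large $n$ the bundle $\mathcal L^n$ has a nonzero section whose supremum norm is at most $e^{-tn}$ at archimedean places and at most 1 at finite places.

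Fact 4 is needed only when some stored probability is transcendental.

## 4. Probabilistic Sampling Method

This section shows that in $T$ steps the nodes of a type $S$ can represent integer weights of size nearly $W(S)^T$, up to a common positive factor.

### 4.1 Structure of an experiment

Let $\Delta=S_1\times\dots\times S_k$. In each step of an *experiment*, a tuple $\delta\in\Delta$ is chosen as a function of the earlier results. The PLNs fire with these probabilities and give a result $o\in\{0,1\}^k$. At the end a value in $\{-1,0,1\}$ is announced as a function of the results. Let $E_T$ be the set of expected values of experiments with at most $T$ steps.

Fix $p=p_{11}$ and put $\kappa=p(1-p)$. Following von Neumann (1951), fire the first node $2l$ times with probability $p$ and read the outputs in pairs. Each of the $2^l$ sequences consisting of pairs 01 and 10 has probability $\kappa^l$. We can therefore *select* each of up to $2^l$ options with probability $\kappa^l$. On all other sequences the selection *fails*.

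**Lemma 1.** Let $1\le B<W(S)$. For every sufficiently large $T$ there is $\varepsilon>0$ such that $b\varepsilon\in E_T$ for all integers $b$ with $|b|\le B^T$.

### 4.2 Construction of the experiments

**Proof of Lemma 1**

Choose $B<B_1<B_2<B_3<W(S)$. Let $\pi_{\delta,o}$ be the probability of result $o$ under $\delta$. Introduce corresponding variables $z_{\delta,o}$, $N$ in number, with the norm
$$\|z\|=\max_\delta\sum_o|z_{\delta,o}|.$$
Let $I\subset\mathbb Z[z]$ be the ideal generated by the homogeneous forms vanishing at $\pi$. It is prime, being the kernel of the map to $\mathbb R[t]$ given by $z\mapsto t\pi$. Let $Y\subseteq\mathbb C^N$ be its cone of zeros.

*Step 1. There is an integer form $\Phi$, of some degree $d\ge1$, such that $\Phi(\pi)\neq0$ and*
$$|\Phi(y)|\le B_2^{-d}\|y\|^d\qquad(y\in Y).\tag{3}$$

Let $A=\mathbb Z[z]/I$, let $\mathcal X$ be the normalisation of $\operatorname{Proj}A$, and let $\mathcal L$ be the pull-back of $\mathcal O(1)$. The generic fibre $X$ is normal, projective and geometrically integral over its field of constants, which is a number field.

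The bundle $\mathcal L$ is ample. Give it the model metric at finite places and the metric $|\sigma(y)|/\|y\|$ at archimedean places. The latter is continuous and semipositive, because the logarithm of a norm is plurisubharmonic.

We identify the essential minimum. On $Y$ the sums $\sum_oz_{\delta,o}$ coincide for all $\delta$. Over $\mathbb Q$, the affine chart on which they equal 1 has coordinate ring $\mathbb Q[\pi]=\mathbb Q[\mathbf p]$. Its algebraic points are therefore the specialisations $\mathbf x$. Each coordinate $\pi_{\delta,o}(\mathbf x)$ is a product of one factor $x_{ij}$ or $1-x_{ij}$ for each node. The norm of this point at any place $v$ is consequently $N_v(\mathbf x)$, and its logarithmic height is $\log W(\mathbf x)$. Normalisation is an isomorphism outside a proper closed subset, so the essential minimum on $X$ is $\log W(S)$.

If $\dim X>0$, Fact 4 gives a nonzero section $\sigma$ of some $\mathcal L^n$, with norm at most $B_3^{-n}$ at archimedean places and at most 1 elsewhere. If $\dim X=0$, Fact 2 gives the same for large $n$. To see this, take $F=\mathbb Q(\mathbf p)$ and $c_v=N_v(\mathbf p)^n$, with an extra factor $B_3^{-n}$ at archimedean places. Then $\prod c_v^{n_v}=(W(S)/B_3)^n$ tends to infinity.

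Since $\mathcal X$ is normal, $\sigma$ extends to $\mathcal X$. It is thus a quotient of homogeneous elements of $A$ and is integral over $A$. Some nonzero homogeneous $h\in A$ therefore satisfies $h\sigma^j\in A$ for all $j$. For large $j$, a form $\Phi$ representing $h\sigma^j$ satisfies (3). It is not in $I$, so $\Phi(\pi)\ne0$.

*Step 2. For each $r>1$ there is $C$ such that every real form $G$, of any degree $n$, agrees on $Y$ with a real form $G'$ of degree $n$ satisfying*
$$\sup_{\|z\|\le1}|G'(z)|\le Cr^n\sup_{y\in Y,\ \|y\|\le1}|G(y)|.\tag{4}$$

Extension estimates of this kind, and this way of proving them, are known (Zhang, 1995; Bost, 2004). The open unit ball $\Omega$ is convex, hence Stein. By Cartan's Theorem B, restriction of holomorphic functions from $\Omega$ to $Y\cap\Omega$ is a continuous surjection of Fréchet spaces (Gunning and Rossi, 1965).

By the open mapping theorem, there is $C$ such that every bounded holomorphic function on $Y\cap\Omega$ has an extension which is bounded on $\|z\|\le1/r$ by $C$ times its supremum. Apply this to $G$ and take the homogeneous part of degree $n$. By averaging over $z\mapsto e^{\mathrm it}z$, this part obeys the same bound and still agrees with $G$ on $Y$. Rescaling gives (4). Finally take real parts of the coefficients, which is allowed because $Y$ and the norm are invariant under conjugation.

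*Step 3. Obtaining small integer coefficients.*

Choose $r>1$ with $B_1r<B_2$. Let $n$ be a multiple of $d$, let $b$ be an integer with $|b|\le B_1^n$, and put $G=b\Phi^{n/d}$. By (3) and (4), $|G'|\le C(B_1r/B_2)^n$ on the unit ball.

For an exponent vector $c=(c_{\delta,o})$ of total degree $n$, put
$$n_\delta=\sum_oc_{\delta,o},\qquad \mu(c)=\prod_\delta\frac{n_\delta!}{\prod_oc_{\delta,o}!}.$$
The polydisc with radii $c_{\delta,o}/n_\delta$, taken as 0 when $c_{\delta,o}=0$, lies in the closed unit ball. The usual estimate for multinomial coefficients gives
$$\prod_{c_{\delta,o}>0}(n_\delta/c_{\delta,o})^{c_{\delta,o}}\le(n+1)^N\mu(c).$$
By Cauchy's inequality, the coefficient of $z^c$ in $G'$ has absolute value at most $C(B_1r/B_2)^n(n+1)^N\mu(c)$. For large $n$ this is at most $\mu(c)$.

Fix homogeneous generators $g_1,\dots,g_s$ of $I$, and let $C_1$ be the sum of the absolute values of all their coefficients. In characteristic zero a prime ideal remains radical after extension of the field. The form $G-G'$ vanishes on $Y$, so by the Nullstellensatz it is a real linear combination of products $z^cg_j$ of degree $n$.

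Round the coefficients of this combination to integers and subtract the result from $G$. We obtain an integer form $G''$ with $G''(\pi)=G(\pi)$, whose coefficients differ from those of $G'$ by at most $C_1$. Its coefficient of $z^c$ therefore has absolute value at most $(C_1+1)\mu(c)$.

*Step 4. The experiment.*

Write $G''$ as a sum of $J=(C_1+1)(n+1)^{|\Delta|}$ integer forms, some possibly zero. Each is chosen to have fixed degrees $(n_\delta)$ and coefficients bounded in absolute value by $\mu(c)$.

The value at $\pi$ of any one of these forms lies in $E_n$. Indeed, use each $\delta$ exactly $n_\delta$ times, in a fixed order. There are $\mu(c)$ result sequences with counts $c$, each of probability $\pi^c$. If the coefficient of $z^c$ is $t$, announce the sign of $t$ on $|t|$ of these sequences and 0 on the others.

Now select one of the $J$ forms in $2l$ steps, where $l=\lceil\log_2J\rceil$, and run its experiment. Announce 0 if the selection fails. The expected value is $\kappa^lb\,\Phi(\pi)^{n/d}$. Since the range of $b$ is symmetric, we may take $\varepsilon=\kappa^l|\Phi(\pi)|^{n/d}$.

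The experiment has $n+O(\log n)$ steps. For large $T$ we can therefore use $n=T-O(\log T)$, and then $B_1^n\ge B^T$. ∎

## 5. From Grammars to Neural Networks

**Theorem 1.** Let $S$ be any type and $L$ a language over any finite alphabet. If $R(L)<W(S)$, then a network of type $S$ recognises $L$ with threshold $p=p_{11}$.

**Proof**

Take a representation of dimension $D$ and rate $B_0$, with $B_0<B<W(S)$. Merge blocks to make $K$ large. Then add a coordinate 0, giving $M_u$ the new row $\alpha M_u$ and a zero new column, and extending each $\beta_{u'}$ by zero. The initial vector can now be taken to be the unit vector $e_0$. All matrix entries are $O(B_0^K)$, with a constant independent of $K$.

Fix $l$ with $2^l\ge D$, and put $T=K-2l-1$. For large $K$ all entries are at most $B^T$ in absolute value. Lemma 1 then provides $\varepsilon>0$ and experiments of at most $T$ steps with expected values $\varepsilon(M_u)_{ij}$.

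*Processing the blocks.* The network keeps a register $\xi\in\{0,\pm e_0,\dots,\pm e_D\}$, initially $e_0$. While it reads and stores block $u_{m+1}$, it processes the stored block $u_m$.

If $\xi=\pm e_i$, it selects $j\in\{1,\dots,D\}$ and runs the experiment for $(M_{u_m})_{ij}$, obtaining a value $t$. At the end of the block it sets $\xi$ to $\pm te_j$, with the same choice of sign. If the selection fails or $\xi=0$, the new value is 0. Conditional on the old value $\xi$, the new value has expectation $\kappa^l\varepsilon\,\xi M_{u_m}$. The last step of every block is left unused.

*Saving random bits.* The pattern may end at any time, so the bits for the final decision are drawn in advance. Let the integer $J\ge1$ bound the absolute values of the entries of all vectors $M_u\beta_{u'}$, and let $2^{l'}\ge J$.

In the unused step of each of the first $2l'+2$ blocks, the first node is fired with probability $p$ and its output is kept permanently. The first $2l'$ outputs select a number $\tau\in\{1,\dots,J\}$, or fail. Call the last two $b$ and $b'$. All these bits are independent of $\xi$.

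*The decision.* After $w=u_1\cdots u_mu'$ with $m\ge2l'+2$, the memory contains $u_m$, $u'$ and a register value with
$$\mathbb E\,\xi=(\kappa^l\varepsilon)^{m-1}e_0M_{u_1}\cdots M_{u_{m-1}}.$$
Let $y=\xi M_{u_m}\beta_{u'}$. Let $Z$ be the sign of $y$ if $\tau$ was selected and $\tau\le|y|$, and let $Z=0$ otherwise. Then $\mathbb EZ=\kappa^{l'}\mathbb Ey$, which is a positive multiple of the value that the representation assigns to $w$.

Declare the state final in three cases: $bb'=11$; $bb'=10$ and $Z\ge0$; $bb'=01$ and $Z=1$. The probability of a final state is
$$p^2+\kappa\Pr(Z\ge0)+\kappa\Pr(Z=1)=p+\kappa\,\mathbb EZ .$$
Apart from finitely many patterns, this exceeds $p$ exactly when $w\in L$. Patterns up to a suitable fixed length are stored and answered deterministically from a table.

All this memory is finite and is held in delay nodes. RAM nodes compute the addresses of the $k$ PLNs and the next state. ∎

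When $S_i$ has one element, node $i$ can be one of Ludermir's $p$-AND nodes with its inputs held at 1. A single such node, with any $0<p<1$, thus suffices for symmetry. A single node storing $1/m$, with $m$ large enough, suffices for any given grammar with rational weights and a rational cut-point.

To apply Theorem 1 sharply we need representations of low rate. The next lemma obtains them by the trace argument familiar from Pisot numbers.

**Lemma 2.** Let $g$ be a nonzero real nondegenerate power sum with algebraic coefficients and algebraic roots $\eta=(\eta_j)$. Then the language $\{1^n:g(n)>0\}$ has rate at most $H(\eta)$.

**Proof**

Let $E\subset\mathbb C$ be a Galois number field containing the roots and coefficients, and let $F=E\cap\mathbb R$. Complex conjugation permutes the $\eta_j$. So for a place of $E$, the number $\max_j|\eta_j|$ depends only on the place $v$ of $F$ below it. Denote this number by $\|\eta\|_v$. Let $v_0$ be the place given by $F\subset\mathbb R$, and put $H=H(\eta)$.

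By Fact 2 there is $C$ such that for every $K\geq 1$ we can choose $\theta\in F$, $\theta>0$, for which the numbers $t_v=|\theta|_v\|\eta\|_v^K$ satisfy

* $t_v\le1$ at finite places,
* $t_v\le H^K/2$ at archimedean places other than $v_0$,
* $t_{v_0}\le CH^K$.

Indeed, the weighted product of the resulting bounds on $|\theta|_v$ is independent of $K$ and tends to infinity with $C$. The product formula gives $\prod_vt_v^{n_v}=H^K$. Hence $t:=t_{v_0}\ge H^K$.

For $0\le r<K$ put
$$f_r(m)=\operatorname{Tr}_{F/\mathbb Q}\big(\theta^mg(Km+r)\big).$$
By Fact 3, the term $\theta^mg(Km+r)$ of this trace has absolute value at least $(3t/4)^m$ for large $m$. The other terms are $O(m^c(t/2)^m)$ for a fixed $c$. Thus $f_r(m)$ and $g(Km+r)$ eventually have the same sign.

The roots of the rational-valued power sums $f_r$ are conjugates of the numbers $\theta\eta_j^K$. These are algebraic integers, and all their conjugates have modulus at most $t$. The $f_r$ therefore satisfy a common monic integer recurrence whose companion matrix $M$ has spectral radius at most $t$. Up to a positive factor, $f_r(m)=e_1M^m\beta_r$ with $\beta_r$ an integer vector.

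The matrix $M^j$ and the vectors $M^i\beta_r$, $0\le i<j$, give a representation with block length $jK$. Letting $j\to\infty$ bounds the rate by $t^{1/K}\le C^{1/K}H$. Now let $K\to\infty$. ∎

## 6. From Neural Networks to Grammars

A network for a rotation language need only reproduce the signs of $P(\zeta^n)$, and it may use quite different frequencies to do so. We first show that this cannot reduce the height. The use of Fact 1 to study signs of power sums is standard (Bell and Gerhold, 2007).

**Lemma 3.** Let $L(P,\zeta)$ be a rotation language. Let $f$ be any real power sum such that, for all large $n$, $f(n)>0$ if and only if $1^n\in L(P,\zeta)$. Then some tuple $\gamma$ of roots of $f$ has algebraic ratios and satisfies $H(\gamma)\ge H(P,\zeta)$.

**Proof**

Let $\Gamma\subset\mathbb T$ be generated by the $\zeta_i$ and the numbers $\gamma_j/|\gamma_j|$, where the $\gamma_j$ are the roots of $f$. Choose $e\ge1$ such that the group of $e$th powers in $\Gamma$ is torsion-free, and let $\omega_1,\dots,\omega_D$ be a basis of that group.

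Write $\zeta_i^e=\omega^{c_i}$. The vectors $c_i\in\mathbb Z^D$ are linearly independent. Hence $\varphi(y)=(y^{c_1},\dots,y^{c_d})$ is an open, surjective homomorphism from $\mathbb T^D$ to $\mathbb T^d$.

By Fact 1, $f(em)$ is positive infinitely often, so it is a nonzero power sum in $m$. Take its roots of greatest modulus $\rho$, and among their terms take those of greatest degree $s$. This gives
$$f(em)=m^s\rho^m\big(Q(\omega^m)+o(1)\big),$$
where $Q$ is a nonzero Laurent polynomial. For each exponent $c$ of $Q$, the number $\rho\omega^c$ is the $e$th power of a root of $f$.

By Fact 1, $Q$ is real on $\mathbb T^D$. Moreover $Q\cdot(P\circ\varphi)\ge0$ there, since otherwise $f(em)$ and $P(\zeta^{em})$ would have strictly opposite signs infinitely often. As $\varphi$ is open, $Q$ vanishes on $\varphi^{-1}(Z(P))$.

Group the exponents of $Q$ into cosets of the lattice spanned by the $c_i$. With one representative $b$ for each coset,
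$$Q(y)=\sum_by^b\,Q_b(\varphi(y)).$$
The monomials $y^b$ restrict to distinct characters of $\ker\varphi$, and the set $\varphi^{-1}(Z(P))$ is invariant under $\ker\varphi$. By linear independence of characters, every $Q_b$ vanishes on $Z(P)$.

Choose $Q_b\ne0$. Since $P$ is reduced, it divides $Q_b$. For each exponent $c$ of $Q_b$ there is a root $\gamma_c$ of $f$ with $\gamma_c^e=\rho\omega^b\zeta^{ec}$. The ratio $\gamma_c/\gamma_{c'}$ is therefore $\zeta^{c-c'}$ times a root of unity. By (1), $H(\gamma)=H(Q_b,\zeta)\ge H(P,\zeta)$. ∎

**Theorem 2.** Every rotation language satisfies $R(L(P,\zeta))=H(P,\zeta)$.

**Proof**

The power sum $P(\zeta^n)$ is nondegenerate, so Lemma 2 gives the upper bound.

Conversely, take a representation with block length $K$ and matrix $M$. Its values on the patterns $1^{Km}$ are eventually a power sum in $m$ whose roots are eigenvalues of $M$. By Lemma 3, applied to $\zeta^K$, some tuple of these eigenvalues has height at least $H(P,\zeta)^K$. Eigenvalues of an integer matrix are algebraic integers whose conjugates have modulus at most $\|M\|$. That height is therefore at most $\|M\|$. ∎

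For a network of type $S$ and an input symbol, let $M(\mathbf x)$ be the transition matrix with each stored $p_{ij}$ replaced by a variable $x_{ij}$. Its entries are integer polynomials. The following bound does not depend on the number of RAM or delay nodes.

**Lemma 4.** Let $\mathbf x$ be algebraic. At an archimedean place $v$, each row of $M(\mathbf x)$ has sum of absolute values at most $N_v(\mathbf x)$. At a finite place, each entry has absolute value at most $N_v(\mathbf x)$. Consequently every eigenvalue $\gamma$ satisfies $|\gamma|_v\le N_v(\mathbf x)$ at every place of a number field containing $\gamma$ and $\mathbf x$.

**Proof**

Fix the present state and evaluate the PLNs in an order compatible with the circuit. Their outputs form a binary tree of depth $k$. At the level of node $i$, the two edges leaving a vertex have labels $y$ and $1-y$, where $y$ is 0, 1 or some $x_{ij}$.

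Each leaf determines one next state and contributes the product of the labels on its path to that entry. Passing the level of node $i$ multiplies the sum of the absolute values of these products by at most $\max_jN_v(x_{ij})$. At a finite place the same holds for their maximum. This proves the bounds on rows and entries. They are bounds on the operator norm for the maximum norm, so they also bound the eigenvalues. ∎

**Theorem 3.** Let a network of type $S$ recognise $L$ with a real threshold $\lambda$.

a) If $S$ and $\lambda$ are rational, then $R(L)\le W(S)$.

b) If $S$ is algebraic and $L$ is a one-letter language, then $R(L)<W(S)$.

c) If $L$ is a rotation language, then $R(L)\le W(S)$, for any $S$.

**Proof**

*Case a.* By Lemma 4 and Proposition 1(b), multiplying the transition matrices by $W(S)$ gives integer matrices of norm $W(S)$. Use the unit vector of the initial state as $\alpha$. For $\beta$, subtract $\lambda$ from each entry of the indicator vector of the final states and clear denominators. This is a representation with block length 1 and rate $W(S)$.

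*Case b.* Choose $e\ge1$ such that no ratio of $e$th powers of nonzero eigenvalues of $M(\mathbf p)$ is a root of unity other than 1. A stochastic matrix has the eigenvalue 1, and its eigenvalues of modulus 1 are roots of unity. So each of these $e$th powers is 1 or has modulus less than 1.

For $0\le r<e$ let $L^{(r)}=\{1^m:1^{em+r}\in L\}$. The acceptance probability of $1^{em+r}$ is bounded, so for large $m$ it has the form $c_r+g_r(m)$ with $c_r$ constant. Here $g_r$ is zero or is a real nondegenerate power sum with algebraic coefficients and algebraic roots $\eta$ of modulus less than 1.

If $g_r=0$ or $c_r\ne\lambda$, then $L^{(r)}$ is finite or cofinite and has rate 1. Otherwise Lemma 2 gives $R(L^{(r)})\le H(\eta)$. By Lemma 4, $\max_j|\eta_j|_v\le N_v(\mathbf p)^e$ at every place. The inequality is strict at the place given by the inclusion in $\mathbb C$, where $N_v(\mathbf p)=1$. In all cases, therefore, $R(L^{(r)})<W(S)^e$.

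Take representations of the $L^{(r)}$ with rates below $W(S)^e$ and a common block length $K$. Their direct sum represents $L$ with block length $eK$: for the remainder $1^{ei+r}$, use the vector for $1^i$ in summand $r$ and zero in the others. The rate is below $W(S)$.

*Case c.* For large $n$, the acceptance probability of $1^n$ minus $\lambda$ is a power sum whose roots are eigenvalues of $M(\mathbf p)$. By Lemma 3 and Theorem 2, there are nonzero eigenvalues $\gamma_1,\dots,\gamma_t$ with algebraic ratios and $H(\gamma)\ge R(L)$.

The domain $A'=\mathbb Q[\mathbf p,\gamma_1,\dots,\gamma_t,\gamma_1^{-1}]$ is finitely generated over $\mathbb Q[\mathbf p]$. Hence there is a rational polynomial $g$, with $g(\mathbf p)\ne0$, such that every specialisation $\mathbf x$ with $g(\mathbf x)\ne0$ extends to a homomorphism $\psi:A'\to\overline{\mathbb Q}$ (Atiyah and Macdonald, 1969, Proposition 5.23).

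The numbers $\psi(\gamma_j)$ are nonzero eigenvalues of $M(\mathbf x)$. On the number field generated by the ratios $\gamma_j/\gamma_1$, the map $\psi$ is an embedding, so it preserves their height. Lemma 4 gives
$$R(L)\le H(\gamma)=H(\psi(\gamma))\le W(\mathbf x).$$
Taking the infimum over these $\mathbf x$ gives $R(L)\le W(S)$. ∎

**Corollary 1.** Let $a\ge2$ be even, and allow any real threshold.

a) A network of a given rational type can recognise $L_a$ if and only if $m_1\cdots m_k>a$. For $q\ge2$, the least number of $q$-bit PLNs is therefore $\lceil\log(a+1)/\log(2^q-1)\rceil$.

b) If every PLN stores only $0$, $1$ and one common number $p$, which is $1/2$ or is transcendental, the least number of PLNs is $\lceil\log_2(a+1)\rceil$.

c) For every type, whatever its real contents, only finitely many of the languages $L_a$ can be recognised.

**Proof**

By (2) and Theorem 2, $R(L_a)=\sqrt{a^2+1}$, which lies strictly between $a$ and $a+1$. Apply Theorem 1, Theorem 3(c) and Proposition 1. In (a) and (b) the worth is an integer, so it cannot equal the rate. ∎

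Taking $a=(2^q-1)^{k+1}-1$ gives a language which $k+1$ PLNs of $q$ bits can recognise and $k$ cannot.

**Corollary 2.**

a) For an algebraic type $S$, the one-letter languages recognised are exactly those with $R(L)<W(S)$. For algebraic types $S$ and $S'$, the one-letter class of $S$ is contained in that of $S'$ if and only if $W(S)\le W(S')$.

b) For rational types and rational thresholds over any nonempty alphabet, $W(S)<W(S')$ implies that the class of $S$ is properly contained in that of $S'$.

**Proof**

The characterisation and the inclusions follow from Theorems 1 and 3. For the separations, replace $\zeta$ in (2) by a $j$th root of it. This gives rotation languages of rate $(a^2+1)^{1/(2j)}$. These numbers are dense in $[1,\infty)$, so one lies strictly between any two different worths. The corresponding language is recognised with the greater worth, by Theorem 1, and not with the smaller, by Theorem 3(c). On a larger alphabet the network rejects every pattern containing another letter. ∎

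## 7. Conclusions

For rational weights and cut-points, Ludermir's construction can be improved to use a single probabilistic node, provided that its stored probability and the threshold may be chosen to suit the grammar. If the available probabilities are fixed in advance, no bounded number of probabilistic nodes is enough, even for four-state automata over one letter. For one-letter languages and algebraic contents, the whole trade-off between the number of PLNs and their precision is governed by the single number $W(S)$.

This number measures arithmetic complexity rather than entropy. A node firing with probability $1/1001$ produces very little entropy, yet it recognises $L_{1000}$, for which ten fair nodes are needed. If $1/1001$ is replaced by a transcendental probability, however close, ten nodes are again needed.

Two questions remain. In cases (a) and (c) of Theorem 3, outside the scope of case (b), we have not decided what happens when $R(L)=W(S)$. We also have no corresponding characterisation for larger alphabets when the contents or the threshold are irrational.
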